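# A DIRECT PROOF THAT COUNTING JSM-HYPOTHESES IS #P-COMPLETE

Claude

*Autonomous unpublished manuscript*

A short proof is given of Kuznetsov's theorem that counting JSM-hypotheses is #P-complete under Turing reductions. A CNF with $n$ variables and $N$ satisfying assignments is turned into a family of at most $3n$ sets, to which adding one more set creates exactly $3^n-N$ new intersections. The only outside result used is the counting form of the Cook–Levin theorem. The companion results on hypotheses of restricted size are also derived.

---

When objects are described by sets, what several objects have in common is their intersection. The JSM-method of hypothesis generation treats such intersections as possible causes of a property shared by the objects. There may be exponentially many of them, so one would like to know their number before listing them. Kuznetsov [1, Theorem 4] showed that finding this number is #P-complete, and later stated the result for concept lattices [2].

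The purpose of this paper is to prove that theorem by one reduction from the counting of satisfying assignments. The reduction needs no permanents, interpolation, repeated gadgets or modular arithmetic.

The *input data* are a finite set $U$ and a family $\Omega\subseteq 2^U$ of *examples*, given by their incidence matrix. A *hypothesis* is a pair $\langle H,\{X_1,\dots,X_l\}\rangle$, where $X_1,\dots,X_l$ are all the examples containing $H$, and $H=X_1\cap\dots\cap X_l$. As in [1], we require $H\ne\varnothing$ and $l\ge2$, and we write $h=|H|$. A hypothesis is determined by $H$, and we identify the two. In the graph joining each example to its elements, hypotheses are the inclusion-maximal complete bipartite subgraphs with at least two examples and at least one element.

Let $I(\Omega)$ be the set of intersections of all subfamilies of $\Omega$, the empty subfamily giving $U$. The first lemma allows us to count these instead.

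**Lemma 1.** Hypotheses can be recognized in polynomial time. The difference between $|I(\Omega)|$ and the number of hypotheses can be computed in polynomial time.

**Proof.** A set $H$ lies in $I(\Omega)$ exactly when it equals the intersection of the examples containing it. This test and the conditions $H\neq\varnothing$, $l\ge 2$ take polynomial time. A member of $I(\Omega)$ that is not a hypothesis is $\varnothing$, or $U$ (if $l=0$), or an example (if $l=1$). It suffices to inspect these at most $|\Omega|+2$ sets. ∎

We now turn to the complexity of counting.

**Definition.** A function belongs to #P if it counts the accepting computations of a nondeterministic polynomial-time Turing machine. It is *#P-complete* if, in addition, every function in #P can be computed in polynomial time with an oracle for it.

This is the notion used in [1]. We take as known that #SAT, the problem of counting the satisfying assignments of a CNF, is #P-complete. This holds because the Cook–Levin reduction can be made to preserve the number of solutions [3, Chapter 17].

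The earlier proofs known to us pass through an intermediate counting problem whose hardness needs a proof of its own. The reduction in [1] starts from monotone 2-CNF, which Valiant reached through the permanent and an interpolation argument for matchings [4, 5]. One can instead start from the antichains of a poset [6], or from the independent sets of a graph, replacing each edge by many parallel paths [7]. Monotone formulas can now be reached from #SAT more quickly, by repeating a gadget and counting modulo a power of two [8], or by subtracting the counts of two specially built formulas [9]. A second reduction, to intersections, must then follow. The proof below omits the intermediate problem, because the intersections themselves pick out the truth assignments.

Its ingredients have precedents. Subtracting the sizes of two nested solution sets is the idea of subtractive reductions [10]. Using literals and clauses as structural elements is a familiar device; see [11]. The closest construction we know is Babin's [12], for a decision problem on closure systems. There too a clause element is triggered by the choices that falsify the clause, and sets omitting both choices for a variable serve to isolate complete assignments. We have not found identity (2) below in the literature.

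**Theorem 2.** The problem of finding the number of all hypotheses is #P-complete.

**Proof.** The problem is in #P by Lemma 1: guess $H\subseteq U$ and test it.

Let $F$ be a CNF in the variables $y_1,\dots,y_n$, with $N$ satisfying assignments. Let $L$ be the set of the $2n$ literals, and regard clauses as subsets of $L$. Let $C_1,\dots,C_m$ be the clauses of $F$ together with the $n$ pairs $P_i=\{y_i,\bar y_i\}$. A subset of $L$ that meets every pair and contains no pair is the set of false literals of a unique assignment. That assignment satisfies a clause exactly when the subset does not contain the clause. Hence

$$N=\#\{T\subseteq L:\ T\text{ meets every }P_i\text{ and contains no }C_j\}.\tag{1}$$

Put $U=L\cup\{1,\dots,m\}$. For $T\subseteq L$, let $T^*$ be $T$ together with the numbers of the clauses it contains:

$$T^*=T\cup\{j: C_j\subseteq T\}.$$

Then $(S\cap T)^*=S^*\cap T^*$ and $L^*=U$. Take the examples

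$$X_a=(L\setminus\{a\})^*\quad(a\in L),\qquad Y_i=L\setminus P_i\quad(1\le i\le n).$$

Let $\Omega$ be the family of these examples, and let $\Omega'=\Omega\cup\{L\}$.

The intersections of the $X_a$ are exactly the sets $T^*$, since $\bigcap_{a\notin T}X_a=T^*$. Intersecting $T^*$ with $Y_i$ or with $L$ erases the clause numbers and leaves $T\setminus P_i$ or $T$, respectively. Therefore

$$I(\Omega)=\{T^*:T\subseteq L\}\cup\{T\subseteq L: T\text{ is disjoint from some }P_i\},$$

$$I(\Omega')=\{T^*:T\subseteq L\}\cup\{T: T\subseteq L\}.$$

A set $T\subseteq L$ has the form $S^*$ exactly when $T^*=T$, that is, when it contains no $C_j$. So $I(\Omega')\setminus I(\Omega)$ consists of the sets $T\subseteq L$ that meet every $P_i$ and contain some $C_j$. There are $3^n$ sets that meet every $P_i$, so (1) gives

$$|I(\Omega')|-|I(\Omega)|=3^n-N.\tag{2}$$

Both families can be built in polynomial time. By Lemma 1 and (2), their numbers of hypotheses determine $N$ in polynomial time. ∎

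**Example.** For $F=y$ we have $C_1=\{y\}$ and $C_2=\{y,\bar y\}$, so $\Omega=\{\{\bar y\},\{y,1\},\varnothing\}$. The set $I(\Omega)$ consists of these three sets and $U$. Adding the example $\{y,\bar y\}$ creates the two intersections $\{y\}$ and $\{y,\bar y\}$, in agreement with $3^1-1=2$.

The proof of the main theorem is now complete. We go on to recover the accompanying hardness results of [1], which concern the quality functionals $f=h$, $f=l$ and $f=h+l$.

**Corollary.** For each of the three functionals, with $k$ part of the input, counting the hypotheses with $f\ge k$, with $f\le k$, or with $f=k$ is #P-complete.

Indeed, these problems are in #P by Lemma 1. The total number of hypotheses is obtained by taking $k=0$ in the first, by taking $k=|U|+|\Omega|$ in the second, and by summing over $0\le k\le|U|+|\Omega|$ in the third.

Padding, as suggested in [1], gives the stronger statement [1, Theorem 5]. Let $s$ denote $|U|$, $|\Omega|$ or $|U|+|\Omega|$ according as $f$ is $h$, $l$ or $h+l$.

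**Theorem 3.** Fix rational numbers $0<\alpha<1$ and $0\le\beta\le1$, and one of the three functionals.

1. If $\beta>0$, counting the hypotheses with $f\le\alpha s^\beta$ is #P-complete.
2. Counting the hypotheses with $f\ge\alpha s^\beta$ is #P-complete.

Both problems are #P-hard also for fixed real $\alpha,\beta$ in these ranges.

**Proof.** Rationality is needed only to test the inequalities in polynomial time, which gives membership in #P. For hardness, take any input data with $t=|U|+|\Omega|\ge1$. We pad them so that every hypothesis satisfies the restriction, and then apply Theorem 2.

1\. Add $p=(\lceil1/\alpha\rceil t)^{\lceil1/\beta\rceil}$ new elements, and make each of them a one-element example. The hypotheses do not change, and all of them have $f\le t\le\alpha p^\beta\le\alpha s^\beta$.

2\. Let $p=\lceil\alpha/(1-\alpha)\rceil t+2$, and let $Z$ be a set of $p$ new elements. For $f=h$ or $f=h+l$, add $Z$ to every example. The hypotheses become the sets $H\cup Z$, where $H\in I(\Omega)$ lies in at least two of the original examples. For $f=l$, add instead the $p$ examples $U\cup\{z\}$, $z\in Z$. The hypotheses become the nonempty members of $I(\Omega)$.

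In either case every hypothesis has $f\ge p\ge\alpha(t+p)\ge\alpha s^\beta$. As in Lemma 1, inspecting $\varnothing$, $U$ and the original examples converts the new count into the original one. ∎

Finally, the sets $X_a$ also give [1, Theorems 2 and 3]. As in [1], columns of the incidence matrix are repeated to act as weights.

**Theorem 4.** For each of the three functionals, with $k$ part of the input, deciding whether some hypothesis has $f=k$ is NP-complete.

**Proof.** The problems are in NP by Lemma 1. Given a CNF $F$ with $n\ge2$ variables, keep only the examples $X_a$ from the proof of Theorem 2. The intersection $T^*$ lies in exactly $l=2n-|T|$ of them. In $U$ and in every example, replace each literal by two copies and each clause number by $2n+1$ copies. If $T$ contains $c$ of the sets $C_j$, the corresponding intersection has

$$h=2|T|+(2n+1)c,\qquad h+l=2n+|T|+(2n+1)c.$$

Each of the equations $h=2n$ and $h+l=3n$ therefore holds exactly when $c=0$ and $|T|=n$. A set containing no pair $P_i$ has $n$ elements exactly when it meets every pair. So these are the sets counted in (1). They give hypotheses, since $h>0$ and $l=n\ge2$. This reduces satisfiability to the problems for $h$ and $h+l$.

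For $l$, transpose the incidence matrix, and give each resulting example a private new element so that the examples are distinct. A private element lies in no hypothesis. The new hypotheses are thus the maximal complete bipartite subgraphs of the old graph with at least two old elements and at least one old example, with $h$ and $l$ exchanged. One of them has $l=2n$ exactly when $F$ is satisfiable. ∎

## REFERENCES

1. S. O. Kuznetsov, "Interpretation on graphs and complexity characteristics of a search for specific patterns," Nauchno-Tekhnicheskaya Informatsiya, Ser. 2, vol. 23, no. 1, pp. 23–27, 1989.
2. S. O. Kuznetsov, "On computing the size of a lattice and related decision problems," Order, vol. 18, pp. 313–321, 2001.
3. S. Arora and B. Barak, Computational Complexity: A Modern Approach, Cambridge University Press, 2009.
4. L. G. Valiant, "The complexity of computing the permanent," Theoretical Comp. Sci., vol. 8, pp. 189–201, 1979.
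5. L. G. Valiant, "The complexity of enumeration and reliability problems," SIAM J. Comput., vol. 8, pp. 410–421, 1979.
6. J. S. Provan and M. O. Ball, "The complexity of counting cuts and of computing the probability that a graph is connected," SIAM J. Comput., vol. 12, pp. 777–788, 1983.
7. L. A. Goldberg, R. Gysel, and J. Lapinskas, "Approximately counting locally-optimal structures," arXiv:1411.6829, 2014.
8. T. Laakkonen, K. Meichanetzidis, and J. van de Wetering, "Picturing counting reductions with the ZH-calculus," arXiv:2304.02524, 2023.
9. M. Bannach, E. D. Demaine, T. Gomez, and M. Hecher, "#P is sandwiched by one and two #2DNF calls: Is subtraction stronger than we thought?" in: Proc. LICS, 2025.
10. A. Durand, M. Hermann, and P. G. Kolaitis, "Subtractive reductions and complete problems for counting complexity classes," Theoretical Comp. Sci., vol. 340, pp. 496–513, 2005.
11. M. A. Babin and S. O. Kuznetsov, "Dualization in lattices given by ordered sets of irreducibles," arXiv:1504.01145, 2015.
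12. M. Babin, "Completeness of canonical closure representations is coNP-complete," arXiv:2607.18534, 2026.

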